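# Which Payoff Matrices Equilibrate on Every Network? Undecidability for Best Response and a Characterization for Better Response in Strict Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of agents with two strategies and coordination payoff matrices are known to equilibrate almost surely. We ask which payoff matrices, with any number of strategies, do so on every finite undirected network. For best response, we prove that the question is undecidable, even when all agents share one integer matrix and every network has exactly one equilibrium. This holds for every tie breaker and survives small perturbations of the payoffs. We then answer the question for better response, for finite families of matrices in which each strategy is a strict best response to itself, with ties broken by a fixed generic prior. Such a family equilibrates on every network if and only if every block of an explicit finite graph is *coordinating* or *reciprocal*. For rational payoffs this can be tested in polynomial time. For arbitrary matrices with distinct rows, if networks may contain committed agents, the same condition is equivalent both to better-response equilibration on every network and to the mere existence of an equilibrium on every network. As an application, under the same tie breaking, best-responders with positive diagonal matrices and at least three strategies equilibrate on every network exactly when their matrices are proportional.

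**Index Terms.** Decision-making dynamics, network games, best response, better response, equilibration, undecidability.

## I. Introduction

People who choose a language, a platform or a technical standard usually have more than two options, and they respond to their contacts in a network that nobody knows in full. A guarantee that their decisions settle is therefore most useful if it depends on the payoffs alone.

Such guarantees exist for two strategies. Every network of coordinating best-responders equilibrates, as does every network of anticoordinating ones [2]. Sakhaei, Maleki and Ramazi [1] introduced coordinating populations and proved, without a potential function, that they equilibrate almost surely. Their result covers binary mixtures of best-responders and imitators; see [3] for deterministic activation. They noted that their notion covers neither positive diagonal matrices with three strategies nor anticoordinating agents, and asked for notions that do.

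For more strategies, the standard sufficient conditions are a potential [4] and strategic complementarity [5], [6]. Recent work shows that heterogeneous multi-strategy populations often have no equilibrium on large random networks [7], and identifies the graphs on which all binary games of substitutes have one [8]. The closest characterization in spirit is that of Gopalakrishnan, Marden and Wierman [9], who showed that potentials are necessary to guarantee equilibria in cost sharing games. These results do not determine which matrices equilibrate on every network.

We first show that, for best response, no algorithm can determine this (Theorem 1). Moreover, every sound sufficient condition with mechanically checkable certificates must miss some equilibrating matrix. Undecidability was known for best response with delayed communication [10], for replicator dynamics [11], and for families of concurrent programs [12]. Our agents have no memory or messages. Each maximizes the same linear function of her neighbors' current choices, and the network is unrestricted.

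We then give an exact answer for better response, when the matrices are strict coordination matrices or committed agents are allowed (Theorem 2). We assume distinct rows and break ties by a generic prior. The idea is to apply the notion of coordination to *switches* between strategies with adjacent best-response regions. The switches split into blocks, and each block must either reinforce itself or satisfy a reciprocity identity. When every two possible best responses are adjacent, the criterion also decides best-response equilibration. This settles the diagonal case raised in [1], and reciprocity supplies the notion that covers anticoordinating agents.

## II. Network games

We use the pairwise model of [1]. The agents $\mathcal N=\{1,\dots,n\}$ are the vertices of a finite simple undirected graph without isolated vertices. Agent $i$ has neighbors $\mathcal N_i$, a strategy $x_i$ in a finite set $\mathcal C$, and a payoff matrix $\pi^i\in\mathbb R^{\mathcal C\times\mathcal C}$. With $e_a$ denoting a unit vector, put
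$$y^i(x)=\sum_{j\in\mathcal N_i}e_{x_j}.$$
Her utility for strategy $a$ is $[\pi^iy^i(x)]_a$. A *tie breaker* selects one maximizer $f_i(x)$, possibly depending on the whole state $x$. An active best-responder moves to $f_i(x)$. The state $x$ is an *equilibrium* if $f(x)=x$.

One agent is active at each time. Activations are independent, and all activation probabilities are bounded below by a positive constant. A network game *equilibrates* if it almost surely reaches an equilibrium from every initial state. Since there are finitely many states, this holds exactly when, from every state, some finite sequence of moves leads to an equilibrium.

**Example 1.** Let $\mathcal C=\mathbb Z_3$, and let three agents $k\in\mathbb Z_3$ form a triangle. Agent $k$ has a diagonal matrix with entries $3,7,1$ for the strategies $k,k+1,k+2$. Attach to her a path of two agents with diagonal entries $3,1,1$, and start all three at strategy $k$. The attached agents never move. Agent $k$ tends to $k+1$ if agent $k+1$ plays $k+1$, and to $k$ otherwise. The three agents of the triangle are never satisfied together, although everybody benefits only from agreement.

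## III. Undecidability of best-response equilibration

A *Wang tile* is a unit square with marked sides. A tiling by a finite set $\mathcal T$ of tiles is a map $\mathbb Z^2\to\mathcal T$ in which touching sides match. It is *periodic* if it is invariant under $P\mathbb Z^2$ for some $P\ge1$. Gurevich and Koryakov [13] proved that no algorithm decides whether a given $\mathcal T$ has a periodic tiling.

The difficulty is that an agent sees only how many neighbors play each strategy, so she cannot see whether the network is a grid. We let the two ends of every edge play rock–paper–scissors, in such a way that they never show the same hand. An agent who sees the same hand from two neighbors learns that they are not playing each other. This lets her test for triangles.

### A. The payoff matrix

Let $\mathcal D=\mathbb Z_7\setminus\{0\}$ be the set of *directions*. A *live label* is a triple $(\kappa,t,c)$ consisting of

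- a color $\kappa\in\mathbb Z_7$;
- tiles $t:\mathbb Z_7\to\mathcal T$, where $t(1)$ fits to the right of $t(0)$ and $t(2)$ fits above $t(0)$;
- hands $c:\mathcal D\to\mathbb Z_3$.

A set of six live labels is a *pattern* if it can be indexed as $(\kappa_d,t_d,c_d)_{d\in\mathcal D}$ so that, for some live label $(\kappa,t,c)$ and all $d\in\mathcal D$,
$$\kappa_d=\kappa+d,\qquad t_d(0)=t(d),\qquad t_d(-d)=t(0),\tag{1}$$
$$c(d)=c_d(-d)+1,\tag{2}$$
$$c_1(2)\ne c_3(-2),\qquad c_2(1)\ne c_3(-1).\tag{3}$$
The color $\kappa$ is the one missing from the pattern. Hence the pattern determines its indexing and the label $(\kappa,t,c)$, which we call its *reply*.

Let $Q$ consist of the live labels and one further label $\bot$, and let $N=120(|Q|+1)$. The strategies are the probability vectors $z$ on $Q$ whose entries are multiples of $1/N$. We identify a pattern with the uniform distribution on it. The label $\Lambda(z)$ of a strategy $z$ is its reply if $z$ is a pattern, and is $\bot$ otherwise. Using the quadratic scoring rule of Brier [14], define the integer matrix
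$$\pi^{\mathcal T}_{z,z'}=-N^2\,\|z-e_{\Lambda(z')}\|_2^2.$$

Throughout this section, the tie breaker is arbitrary, and each $\pi^i$ may differ from $\pi^{\mathcal T}$ by at most $1/2$ in every entry. An agent is *live* if her strategy has a live label, which we then write as $(\kappa^i,t^i,c^i)$. Let $\mu_i(x)$ be the empirical distribution of the labels of her neighbors.

**Lemma 1.** *At every state, $\|f_i(x)-\mu_i(x)\|_1\le1/120$. If $\mu_i(x)$ is itself a strategy, as it is when $i$ has degree six, then it is her unique best response.*

*Proof.* Write $\mu=\mu_i(x)$. Up to an error of $1/2$, the utility of $z$ per neighbor is
$$-N^2\big(\|z-\mu\|_2^2+1-\|\mu\|_2^2\big).$$
Some strategy is within $1/N$ of $\mu$ in every coordinate. Thus $N^2\|f_i(x)-\mu\|_2^2\le|Q|+1$, and the Cauchy–Schwarz inequality gives the first claim. The second holds because distinct strategies satisfy $N^2\|z-z'\|_2^2\ge2$. ∎

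Say that $i$ *beats* her neighbor $j$ if both are live, $d=\kappa^j-\kappa^i\neq0$, and $c^i(d)=c^j(-d)+1$. Two agents cannot beat each other.

**Lemma 2.** *Let $S$ be a set of live agents such that every $i\in S$ plays $f_i(x)$ and beats only members of $S$. Then $S$ is empty. Consequently, on every network the only equilibrium is the consensus on $e_\bot$.*

*Proof.* By Lemma 1, more than half of the neighbors of any $i\in S$ carry labels from the pattern $f_i(x)$. She beats these neighbors by (1) and (2). If $S$ were nonempty, it would therefore span more than $\frac12\sum_{i\in S}|\mathcal N_i|$ edges, which is impossible.

Taking $S$ to be all live agents shows that at an equilibrium every label is $\bot$. When every label is $\bot$, each agent's unique best response is $e_\bot$, whose label is also $\bot$. ∎

### B. Tilings and perpetual fluctuations

**Lemma 3.** *If $\mathcal T$ has a periodic tiling, then some six-regular network has a state from which no activation sequence reaches an equilibrium.*

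*Proof.* Take a period $P$ divisible by $7$. Place the agents on $\mathbb Z_P^2$, with edges $\pm(1,0),\pm(0,1),\pm(1,1)$, and give $(u,v)$ the color $u+2v$. The six edges at an agent then have directions $\pm1,\pm2,\pm3$.

Call a labeling with these colors *good* if each agent records her own tile in $t(0)$, records the tile of her neighbor in direction $d$ in $t(d)$, and has a hand $c(d)$ different from that neighbor's hand $c(-d)$. One good labeling has $c(d)=0$ for $d\in\{1,2,3\}$ and $c(d)=1$ otherwise.

In a good labeling, the neighbors of every agent form a pattern. In particular, (3) holds because her neighbor in direction $3$ is adjacent to those in directions $1$ and $2$. Replacing her label by the reply keeps the labeling good. After doing this once for each agent, every label is the label of a strategy, so some state has a good labeling.

By Lemma 1, all later states have good labelings. By Lemma 2, none is an equilibrium. ∎

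**Lemma 4.** *If $\mathcal T$ has no periodic tiling, then the game equilibrates on every network.*

*Proof.* Start anywhere, and allow only live agents to be activated. We can reach a set $Z$ of states that is closed and strongly connected under these moves. The set of live agents cannot grow, so it is the same set $\mathcal L$ throughout $Z$. Hence $f_i(x)$ is a pattern for all $i\in\mathcal L$ and $x\in Z$. By Lemma 1, every agent in $\mathcal L$ has degree at least six. Note that a property that holds forever after some move in $Z$ holds on all of $Z$.

*Step 1: All live agents have degree six.* Let $S$ be the set of live agents of degree at least seven. For $i\in S$, one move changes $\mu_i$ by at most $2/7$ in the $\ell_1$ norm. Distinct patterns are at distance at least $1/3>2/7+2/120$. Thus $f_i$ is constant on $Z$, and $x_i=f_i(x)$ throughout $Z$.

Now activate each live agent of degree six once. Afterwards each of them beats all her neighbors in $S$, since those have not moved. Members of $S$ therefore beat only members of $S$, and Lemma 2 gives $S=\emptyset$. It follows that, throughout $Z$, the neighbors of every live agent are live and form a pattern.

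*Step 2: Colors and tiles are constant.* After $i\in\mathcal L$ is activated, she and her neighbors carry all seven colors. If a neighbor is then activated, that neighbor's new color differs from the color of $i$, by (1). It also differs from the colors of the other five neighbors, because $i$ must still see a pattern. So none of these seven colors ever changes.

Let $\nu_d(i)$ be the neighbor of $i$ with color $\kappa^i+d$. Then $\nu_d$ is a permutation of $\mathcal L$ with inverse $\nu_{-d}$.

By (1), the six neighbors of $i$ always report the same tile $t_d(-d)$ for her. A move changes at most one report, so this tile $\tau(i)$ is constant, and $t^i(0)=\tau(i)$ on $Z$. The reply at $i$ is a live label. Hence $\tau(\nu_1(i))$ fits to the right of $\tau(i)$, and $\tau(\nu_2(i))$ fits above it.

*Step 3: The permutations commute.* Let $j=\nu_1(i)$, $k=\nu_2(j)$ and $k'=\nu_3(i)$, and suppose that $k\ne k'$. Activate $j$ and $k$ alternately. By (2), the hand $c^j(2)$ advances by $2$ from each activation of $j$ to the next, so it takes every value in $\mathbb Z_3$. Meanwhile $c^{k'}(-2)$ stays fixed. At some time (3) fails at $i$, a contradiction. Thus $\nu_2\nu_1=\nu_3$. The second condition in (3) gives $\nu_1\nu_2=\nu_3$ in the same way.

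If $\mathcal L$ contained an agent $i$, then $(u,v)\mapsto\tau(\nu_1^u\nu_2^v(i))$ would be a tiling. It would be periodic, since $\nu_1$ and $\nu_2$ have finite order. Hence $\mathcal L=\emptyset$, and activating every agent once leads to the consensus on $e_\bot$. ∎

**Theorem 1 (Undecidability).** *No algorithm decides, given an integer matrix, whether best-responders sharing that matrix equilibrate on every network. This holds for every tie breaker. It holds even for matrices that have exactly one equilibrium on every network, and whose answer is unchanged when each agent's payoffs are perturbed by at most $1/2$.*

*Proof.* The matrix $\pi^{\mathcal T}$ is computable from $\mathcal T$. The claims follow from Lemmas 2–4 and [13]. ∎

**Corollary 1.** *Let ties go to the strategy of least index. The integer matrices that equilibrate on every network under best response are not recursively enumerable. For the other matrices, the size of the smallest non-equilibrating network has no computable bound.*

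*Proof.* The tile sets with a periodic tiling are recursively enumerable and undecidable, so those without one are not recursively enumerable. A computable bound would reduce the problem of Theorem 1 to finitely many reachability checks. ∎

## IV. Coordinating and reciprocal blocks

The matrices above are not coordination matrices. We turn to a setting in which an exact criterion exists.

Fix a finite family $\Pi$ of matrices, each with pairwise distinct rows, and let every $\pi^i$ belong to $\Pi$. Fix a *prior* $g>0$ such that $\pi g$ has distinct entries for each $\pi\in\Pi$. Vector inequalities are entrywise.

An agent with matrix $\pi$ who faces $y\ge0$ ranks the strategies by $\pi y$ and breaks ties by $\pi g$. Equivalently, she ranks them by $\pi(y+\eta g)$ for small $\eta>0$. Let $B_\pi(y)$ be her top strategy, and write $B_i=B_{\pi^i}$, so that $f_i(x)=B_i(y^i(x))$. An active *better-responder* moves to a uniformly random strategy ranked above her current one, if there is any.

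A *committed* agent keeps a prescribed strategy. The other agents are *free*, and only they need to be satisfied at an equilibrium. We call $\pi$ a *strict coordination matrix* if $\pi_{a,a}>\pi_{b,a}$ whenever $b\ne a$.

**Definition 1 (Switch).** A strategy is *viable* for $\pi$ if it is the unique maximizer of $\pi y$ for some $y>0$. A triple $\rho=(\pi,a,b)$ with $a\neq b$ is a *switch* if, for some $y>0$, the viable maximizers of $\pi y$ are exactly $a$ and $b$. We write
$$\bar\rho=(\pi,b,a),\qquad\delta_\rho=e_b-e_a,\qquad\rho(y)=\delta_\rho^\top\pi y.$$
The family $\Pi$ is *complete* if every two viable strategies of each matrix form a switch.

The strategy $B_\pi(y)$ is always viable. The number $\sigma(\delta_\rho)$ measures how much more attractive the switch $\sigma$ becomes when a neighbor makes the switch $\rho$.

The *switch graph* has a vertex for each pair $\{\rho,\bar\rho\}$, and an arc from $\rho$ to $\sigma$ when $\sigma(\delta_\rho)\ne0$. A *block* is the set of switches in one strongly connected component.

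**Definition 2.** A block $K$ is *coordinating* if there is a set $K^+$, containing one switch from each of its pairs, such that
$$\sigma(\delta_\rho)\ge0\qquad\forall\rho,\sigma\in K^+.$$
It is *reciprocal* if there are weights $\lambda_\rho=\lambda_{\bar\rho}>0$ such that
$$\lambda_\sigma\,\sigma(\delta_\rho)=\lambda_\rho\,\rho(\delta_\sigma)\qquad\forall\rho,\sigma\in K.\tag{4}$$

A block with one vertex is reciprocal. The first condition is balance in the sense of Harary [15]. Weights attached to pairs of adjacent best responses appear in the work of Morris and Ui on best-response equivalence [16].

**Lemma 5.** *For $y,y'\ge0$, some path of switches of $\pi$ leads from $B_\pi(y)$ to $B_\pi(y')$, and each switch $\rho$ on it satisfies*
$$\rho(y)\le0\le\rho(y'),\qquad\rho(y)<\rho(y').$$

*Proof.* For all $\zeta$ in some open set of positive vectors, $\pi(y+\zeta)$ and $\pi(y'+\zeta)$ have distinct entries, ordered as in the rankings at $y$ and $y'$. Each pair of strategies ties on a hyperplane. Choose $\zeta$ so that the segment from $y+\zeta$ to $y'+\zeta$ misses all intersections of two distinct such hyperplanes. This excludes only finitely many proper affine subspaces.

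Consider a point of the segment where the maximizer changes. If three strategies tie there, their row differences are proportional. One of the three rows then lies strictly between the other two, and its strategy is not viable. So each change is a switch $\rho$. Since $\rho$ is linear, $\rho(y+\zeta)<0<\rho(y'+\zeta)$, which gives the inequalities. ∎

## V. Convergence

### A. Settling one block at a time

Fix a network, possibly with committed agents. From now on, states list only the strategies of the free agents. Add $\eta g$ to every $y^i$, with $\eta>0$ so small that all rankings are preserved. Then $y^i(x)>0$, and $\pi^iy^i(x)$ has distinct entries at every state. After each agent has best responded once, all strategies are viable. We consider only such states.

A union $U$ of blocks is *closed* if no arc enters it from outside. For strategies of a given agent, write $a\sim_Ub$ if they are joined by a path of her switches outside $U$. Extend this relation to states coordinatewise. We use two facts.

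**(F1)** If $x\sim_Ux'$, then $\sigma(y^i(x))=\sigma(y^i(x'))$ for all $i$ and all $\sigma\in U$. This holds because $U$ is closed.

**(F2)** If $\sigma(y)\sigma(y')>0$ for every switch $\sigma\in U$ of $\pi^i$, then the path in Lemma 5 avoids $U$. In particular, $B_i(y)\sim_UB_i(y')$.

Call $x$ *$U$-settled* if $f(x)\sim_Ux$. Every state is $\emptyset$-settled, by Lemma 5. When $U$ contains all switches, a $U$-settled state is an equilibrium. Adding the blocks in topological order, it suffices to treat one step.

So let $U$ and $U'=U\cup K$ be closed, where $K$ is a block outside $U$, and let $x^0$ be $U$-settled. Let $X=\prod_iX_i$ be its $\sim_U$-class, and put
$$D_i=\{y>0:\ \sigma(y)\,\sigma(y^i(x^0))>0\text{ for every switch }\sigma\in U\text{ of }\pi^i\}.$$
This set is open and convex. By (F1), it contains $y^i(x)$ for all $x\in X$. By (F2), $B_i(D_i)\subseteq X_i$, and the paths of Lemma 5 between points of $D_i$ avoid $U$. In particular, best responses do not leave $X$.

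### B. Reciprocal blocks

We use the theorem of Saks and Yu [17] in the following form. Let $H$ be an open convex subset of a finite-dimensional space, and let $\gamma$ assign a linear form to each point of $H$. Suppose that $\gamma$ takes finitely many values and that $(\gamma(q')-\gamma(q))(q'-q)\ge0$ for all $q,q'\in H$. Then there is a function $V:H\to\mathbb R$ with
$$V(q')\ge V(q)+\gamma(q)(q'-q)\qquad\forall q,q'\in H.\tag{5}$$

**Lemma 6.** *If $K$ is reciprocal, then best responses lead from $x^0$ to a $U'$-settled state.*

*Proof.* Put $\lambda_\rho=0$ for $\rho\notin U'$. Since $U'$ is closed, (4) now holds for all $\rho,\sigma\notin U$. Let $W$ be the span of $\{\delta_\rho:\rho\notin U\}$. There is a symmetric bilinear form $S$ on $W$ such that
$$S(\delta_\rho,q)=\lambda_\rho\,\rho(q)\qquad(\rho\notin U,\ q\in W).$$
Indeed, if $\sum_\rho s_\rho\delta_\rho=0$, then (4) gives $\sum_\rho s_\rho\lambda_\rho\rho(\delta_\sigma)=\lambda_\sigma\sigma(0)=0$ for all $\sigma\notin U$. So $S$ is well defined, and it is symmetric by (4).

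For $a\in X_i$, let $\xi_i(a)=e_a-e_{x^0_i}\in W$. On $H_i=\{q\in W:y^i(x^0)+q\in D_i\}$, define
$$b_i(q)=B_i(y^i(x^0)+q),\qquad\gamma_i(q)=S(\xi_i(b_i(q)),\cdot).$$
Summing over the path of Lemma 5 gives
$$(\gamma_i(q')-\gamma_i(q))(q'-q)=\sum_\rho\lambda_\rho\,\rho(q'-q)\ge0,\tag{6}$$
with strict inequality if $b_i(q)\not\sim_{U'}b_i(q')$. Hence some $V_i$ satisfies (5).

If (6) is strict and $b_i$ is constant near $q'$, then (5) is strict too. To see this, take $q''\ne q'$ on the segment from $q$ to $q'$ with $b_i(q'')=b_i(q')$, and add (5) for the pairs $(q,q'')$ and $(q'',q')$.

For $a=b_i(q)$, set $r_i(a)=V_i(q)-\gamma_i(q)(q)$. By (5), this does not depend on the choice of $q$. Let each agent best respond once, so that her strategy lies in $b_i(H_i)$. Define
$$\Phi(x)=\sum_ir_i(x_i)+\sum_{\{i,j\}}S(\xi_i(x_i),\xi_j(x_j)),$$
where the second sum runs over the edges between free agents.

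Suppose that agent $i$, playing $b_i(q)$, best responds at $x$. Put $q'=y^i(x)-y^i(x^0)$, which is the sum of $\xi_j(x_j)$ over her free neighbors. Then $\Phi$ changes by
$$V_i(q')-V_i(q)-\gamma_i(q)(q'-q).$$
There are no ties at $y^i(x)$, so $b_i$ is constant near $q'$. The change is therefore positive whenever $f_i(x)\not\sim_{U'}x_i$. Activating such agents must end, at a $U'$-settled state. ∎

### C. Coordinating blocks

Here a best response may combine switches in $K^+$ with reversed ones, so a one-directional cascade as in [1] need not exist. We use fictitious play to construct a path instead. Its moves are better responses, by the improvement principle of Monderer and Sela [18]. The comparison of trajectories below is inspired by Hirsch's result that cooperative flows have no attracting cycles [19].

**Lemma 7.** *If $K$ is coordinating, then better responses lead from $x^0$ to a $U'$-settled state. If $\Pi$ is complete, best responses suffice.*

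*Proof.* By Lemma 6, we may assume that $K$ has at least two vertices. Put
$$v=\sum_{\rho\in K^+}\delta_\rho,\qquad\psi=\sum_{\sigma\in K^+}\sigma,\qquad\Psi(x)=\sum_i\psi(e_{x_i}).$$
Strong connectivity gives $\rho(v)>0$ and $\psi(\delta_\rho)>0$ for all $\rho\in K^+$. Write $y\preceq y'$ if $\sigma(y)\le\sigma(y')$ for every $\sigma\in K^+$.

For $y\preceq y'$ in $D_i$, the path of Lemma 5 uses only switches in $K^+$ and switches outside $U'$. The latter have no effect on any $\sigma\in K$. We obtain:

**(F3)** If $y\preceq y'$ in $D_i$, then $e_{B_i(y)}\preceq e_{B_i(y')}$. Moreover, $\psi(e_{B_i(y)})<\psi(e_{B_i(y')})$ unless $B_i(y)\sim_{U'}B_i(y')$.

*Step 1: Paths generated by beliefs.* Choose $\bar\theta>0$ such that, for all $i$, $x\in X$ and $\theta\in[0,\bar\theta]$, the vector $y^i(x)+\theta v$ is positive and gives the same ranking as $y^i(x)$, without ties. Let $P_i\subset D_i$ be the convex hull of these vectors. By compactness, there is $C>0$ with $p-p'\preceq Cv$ for all $i$ and $p,p'\in P_i$. Put $\Delta=\bar\theta/|X|$, and fix $h\in(0,1)$ with $Ch<\Delta$.

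Beliefs $q\in\prod_iP_i$ determine the state $x(q)=(B_i(q_i))_i\in X$. A *round* $T_\theta$ performs the update
$$q_i\leftarrow(1-h)q_i+h\big(y^i(x(q))+\theta v\big)$$
for each agent in turn.

Suppose that this update changes $B_i(q_i)$ from $a$ to $b$. The form $(e_b-e_a)^\top\pi^i$ is nonpositive at the old belief and nonnegative at the new one. So it is nonnegative at $y^i(x)+\theta v$, and hence positive at $y^i(x)$. Every change of strategy is thus a better response.

Let each agent best respond once from $x^0$, and let $q_i(0)$ be the vector to which she responded. The resulting state is $x(q(0))$. Put $q^\theta(k)=T_\theta^kq(0)$ for $\theta\in\{0,\Delta,\dots,|X|\Delta\}$. Suppose, for a contradiction, that none of these trajectories visits a $U'$-settled state.

*Step 2: A larger drift overtakes every time shift.* Let $q'_i\succeq q_i+sv$ for all $i$, where $s\ge0$. Applying (F3) at each update of a round gives
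$$(T_{\theta+\Delta}q')_i\succeq(T_\theta q)_i+\big((1-h)s+h\Delta\big)v.\tag{7}$$
By the choice of $C$,
$$(T_\theta q)_i\preceq q_i+Chv.\tag{8}$$
We claim that for each $j\ge0$ and all sufficiently large $k$,
$$q_i^{\theta+\Delta}(k)\succeq q_i^\theta(k+j)\qquad\forall i.\tag{9}$$
For $j=0$, this follows from (7). If it holds for $j$, then iterating (7) shows that it holds with a margin $s_kv$, where $s_k\to\Delta>Ch$. Then (8) gives the claim for $j+1$.

*Step 3: The trajectories keep changing class.* There is $J$ such that no $J+1$ consecutive states $x(q^\theta(k)),\dots,x(q^\theta(k+J))$ are all $\sim_{U'}$-equivalent.

Indeed, suppose that they are, and let $x$ be the last one. The states within those rounds are then also equivalent to $x$. By (F1), for $\sigma\in U'$, the difference between $\sigma(q_i)$ and $\sigma(y^i(x)+\theta v)$ shrinks by the factor $(1-h)^J$. For switches of $\pi^i$, the second number is bounded away from zero and has the sign of $\sigma(y^i(x))$. For large $J$, (F2) then gives $x_i\sim_{U'}f_i(x)$ for all $i$, contrary to our supposition.

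*Step 4: Counting values.* Let $m(\theta)=\liminf_k\Psi(x(q^\theta(k)))$. Since $X$ is finite, $\Psi$ is eventually at least $m(\theta)$ along this trajectory. For large $k$, (9) holds for all $j\le J$. By Step 3, one of the corresponding $J+1$ states is not equivalent to $x(q^{\theta+\Delta}(k))$. So (F3) gives
$$\Psi(x(q^{\theta+\Delta}(k)))>m(\theta).$$
Hence $m(\theta+\Delta)>m(\theta)$. This produces $|X|+1$ different values of $\Psi$ on $X$, a contradiction.

*The complete case.* We use the two-phase argument for monotone systems [20], [21]. After one best response each, all strategies lie in $B_i(D_i)$. Two distinct strategies in this set form a switch. That switch is outside $U$, because its gain does not have a constant strict sign on $D_i$. So each pending best response is an *up* move (in $K^+$), a *down* move (in $K\setminus K^+$), or a switch outside $U'$.

Perform up moves until none remains. This ends because $\Psi$ increases, and then $e_{f_i(x)}\preceq e_{x_i}$ for all $i$. Now perform down moves. By (F3), they preserve these inequalities, so no up move reappears. They end because $\Psi$ decreases, and the final state is $U'$-settled. ∎

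### D. Networks without an equilibrium

**Lemma 8.** *If a block is neither coordinating nor reciprocal, then some network game with committed agents has no equilibrium.*

*Proof.* Choose a representative switch for each vertex of the block, and fix one of them, $\rho_0$. Along a walk $\rho_0,\rho_1,\dots$ in the block, put
$$\alpha_l=\rho_{l+1}(\delta_{\rho_l})\ne0,\qquad\beta_l=\rho_l(\delta_{\rho_{l+1}}).$$
The *sign* of the walk is that of $\prod\alpha_l$, and its *ratio* is $\prod|\beta_l/\alpha_l|$.

*Case 1: $\sigma(\delta_\rho)\rho(\delta_\sigma)\ge0$ for all $\rho,\sigma$ in the block.*

Some closed walk at $\rho_0$ is negative. Otherwise, all walks from $\rho_0$ to a given vertex would have the same sign. Reversing the representatives reached by negative walks would then show that the block is coordinating.

Some closed walk at $\rho_0$ has ratio different from one. Otherwise, every $\beta_l$ would be nonzero, all walks from $\rho_0$ to $\sigma$ would have the same ratio $\lambda_\sigma$, and these weights would satisfy (4). If this ratio exceeds one, the walk can be reversed, so we may take it below one.

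Append a large even number of copies of the second walk to the first. We get a negative closed walk of length $L\ge3$ and ratio below one. Take indices modulo $L$. There are positive integers $w_l$ with
$$w_{l-1}|\alpha_{l-1}|>w_l|\beta_l|\qquad\forall l.\tag{10}$$
To find them, choose positive numbers $r_l>|\beta_l/\alpha_{l-1}|$ with product one, solve $w_{l-1}=r_lw_l$, approximate by rationals, and scale.

Let $M$ be a large integer. Create groups $A_l$ of free agents, of sizes $k_l$, where
$$k_0=Mw_0w_{L-1},\qquad M'=k_0\max_lw_l,\qquad k_1=M'w_0,\qquad k_{L-1}=M'w_{L-1},$$
and $k_l=M'$ otherwise. Each $t_l=k_0M'/k_l$ is an integer at least $M$.

Join $A_l$ to $A_{l+1}$ by a biregular bipartite graph with $k_0M'w_l$ edges. It exists because this number is divisible by $k_l$ and $k_{l+1}$ and is at most $k_lk_{l+1}$. The two bipartite graphs at $A_0$ are complete. An agent of $A_l$ has $t_lw_{l-1}$ neighbors in $A_{l-1}$ and $t_lw_l$ in $A_{l+1}$.

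Write $\rho_l=(\pi_l,a_l,b_l)$. Let $y_l>0$ witness this switch in Definition 1, and put $m_l=(e_{a_l}+e_{b_l})/2$. Give each agent of $A_l$ the matrix $\pi_l$ and her own committed neighbors, with strategy counts
$$\big\lfloor t_l\,(Ry_l-w_{l-1}m_{l-1}-w_lm_{l+1})\big\rfloor.$$
For large $R$, independent of $M$, these counts are nonnegative, and $y^i(x)/(t_lR)$ is close to $y_l$ at every state. Her best response is then always $a_l$ or $b_l$.

At an equilibrium, encode $a_l$ by $-1$ and $b_l$ by $+1$. For $i\in A_l$, let $s^-$ and $s^+$ be the average codes of her neighbors in $A_{l-1}$ and $A_{l+1}$. Since $\rho_l(y_l)=0$,
$$\rho_l(y^i(x))=\tfrac12t_l\,(w_{l-1}\alpha_{l-1}s^-+w_l\beta_ls^+)+O(1),$$
where the rounding error is bounded independently of $M$.

For large $M$, (10) shows that if $A_{l-1}$ is unanimous with code $s$, then $A_l$ is unanimous with code $\operatorname{sgn}(\alpha_{l-1})s$. The group $A_0$ is unanimous, because its members face the same vector. Going around the negative walk reverses its code, a contradiction.

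*Case 2: Two switches $\rho_0,\rho_1$ in the block satisfy $\rho_1(\delta_{\rho_0})\rho_0(\delta_{\rho_1})<0$.*

Join two groups $A_0,A_1$ of size $M$ by a complete bipartite graph, and use the committed counts $\lfloor M(Ry_l-m_{1-l})\rfloor$. At an equilibrium, both groups are unanimous. For large $R$ and $M$, the same calculation shows that one group copies the code of the other, while the other reverses it. This is impossible. ∎

### E. The characterization

**Theorem 2 (Equilibration on every network).** *Let $\Pi$ be a finite family of matrices with distinct rows, and let ties be broken by a prior as in Section IV. The following are equivalent.*

1. *Every block is coordinating or reciprocal.*
2. *Every network game over $\Pi$, with any committed agents, equilibrates under better response.*
3. *Every network game over $\Pi$, with any committed agents, has an equilibrium.*

*If $\Pi$ consists of strict coordination matrices, they are also equivalent to:*

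4. *Every network game over $\Pi$ without committed agents equilibrates under better response.*

*If $\Pi$ is complete, better response may be replaced by best response. For rational matrices, condition 1 can be tested in polynomial time.*

*Proof.* Lemmas 6 and 7 give 1 ⇒ 2, using only best responses when $\Pi$ is complete. Clearly 2 implies 3 and 4. Lemma 8 gives 3 ⇒ 1.

For 4 ⇒ 3, take a game with no equilibrium. Free each committed agent, and place her in a large clique of new agents who all start with her strategy. With strict coordination matrices, no member of these cliques ever has a better response. The original free agents are therefore never all satisfied.

Viability and switches are determined by polynomially many linear programs. The conditions of Definition 2 are tested by propagating signs and weights along a spanning tree of each block, and then checking all pairs. ∎

## VI. Examples in pairwise network games

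### A. Diagonal payoff matrices

**Corollary 2.** *Let $|\mathcal C|\ge3$, let $\Pi$ be a finite family of positive diagonal matrices, and break ties by a prior. Best-responders with matrices in $\Pi$ equilibrate on every network if and only if the matrices are proportional.*

*Proof.* The matrices are strict coordination matrices. The family is complete, because $\pi y$ can be any positive vector. For distinct $a,b,c$, the switches $\rho=(\pi,a,b)$ and $\sigma=(\pi',b,c)$ satisfy
$$\sigma(\delta_\rho)=-\pi'_{b,b},\qquad\rho(\delta_\sigma)=-\pi_{b,b}.$$
Hence there is one block. The cycle $(\pi,a,b),(\pi',b,c),(\pi',c,a)$ is negative, so the block is not coordinating.

Multiplying (4) around this cycle gives $\pi_{a,a}\pi'_{b,b}=\pi'_{a,a}\pi_{b,b}$, so reciprocity forces proportionality. Conversely, if each $\pi$ equals $s_\pi\pi^0$, then the weights $1/s_\pi$ satisfy (4). Apply Theorem 2. ∎

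The criterion depends on which pairs are switches, so a safe option can change the answer.

**Example 2.** Take at least three products $a$, with positive diagonal payoffs $\pi_{a,a}$ that vary between agents. Add a strategy $0$ that earns $1$ against everything and against which the products earn nothing.

If all product payoffs $\pi_{a,a}$ lie in $(1,2)$, a product is optimal only when a strict majority of the neighbors use it. The only switches are then $(\pi,0,a)$ and their reverses, and the weights $1/\pi_{a,a}$ satisfy (4). By Lemma 6, best-responders equilibrate on every network.

If all product payoffs exceed $2$, every pair of products is a switch. The cycle in Corollary 2 then shows that nonproportional product payoffs fail on some network.

### B. Anticoordinating agents

**Example 3.** Order the strategies, and let $\pi_{a,b}=r^\pi_a+s^\pi_b-\phi^\pi_a\chi_b$. Here $\chi$ is common to all agents, and $\chi$ and each $\phi^\pi$ are strictly increasing. The weights
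$$\lambda_{(\pi,a,b)}=\frac{\chi_b-\chi_a}{\phi^\pi_b-\phi^\pi_a}$$
satisfy (4), so best-responders equilibrate by Lemma 6. With two strategies, these are the anticoordinating agents of [2]. With more, they are aggregative games of the kind studied in [22].

By Theorem 2, every block with a negative cycle must be reciprocal if equilibria are to be guaranteed in the presence of committed agents. In this sense, reciprocity is the only possible counterpart of coordination.

### C. Best versus better response

Completeness cannot be dropped from the best-response part of Theorem 2.

**Example 4.** Let $\mathcal C=\{-1,1\}^2$, and take the two matrices $\pi_{a,b}=a_1b_1+a_2b_2$ and $\pi'_{a,b}=a_1b_2+a_2b_1$. The switches change one coordinate. Orienting them from $-1$ to $1$ shows that every block is coordinating, so better-responders always equilibrate. However, two adjacent best-responders, one with each matrix, cycle forever when they start in $\{(1,-1),(-1,1)\}$.

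## VII. Conclusion

No effectively checkable extension of coordinating populations can capture exactly the matrices for which best response equilibrates on every network. For better response with strict coordination matrices, or with committed agents, coordination and reciprocity on blocks of switches are the only mechanisms, given distinct rows and tie breaking by a prior. When committed agents are allowed, payoffs that guarantee an equilibrium on every network also guarantee that better-responders find one.

Two cases lie between the theorems and remain open. One is best response for strict coordination families that are not complete. The other is better response for general matrices without committed agents. The matrices of Theorem 1 are also large, and we do not know whether undecidability persists for a fixed number of strategies.
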